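# Game Mining without Commitment

Claude

*Autonomous unpublished manuscript*

### When Repeated Offers Extract the Whole Surplus

**Abstract.** A game miner is an outsider who signs outcome-contingent contracts with the players of a finite game before it is played. We give a fully informed monopolist miner $T$ rounds of public bilateral offers. She cannot commit to later offers, and no contract can refer to who else signs. Suppose there are at least four players with at least three actions each, or three players with at least four actions each. We prove that, for almost all payoffs, every Markov perfect equilibrium gives her within $O(2^{-T})$ of the largest possible profit, which is the maximal total payoff minus the sum of the minmax values. The Markov restriction can be dropped, at a slower exponential rate, if she may also post an offer that goes to one randomly chosen applicant. The conclusion fails on an open set of games whenever there are only two players or some player has only two actions. It nevertheless holds with probability tending to one in large square two-player games with independent uniform payoffs.

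## 1 Introduction

### 1.1 How to Mine a Game Slowly

Bono and Wolpert (2014) showed that an outside party can make money by contracting with people who are about to play a game. They asked what happens with more than two players, and why such firms are not seen in practice. Two of the explanations they raise are that most games may not be minable and that there may be too little time. We study how much of a typical game can be mined when there is time. An example shows why time matters.

**Example 1.** Players 1 and 2 face a prisoner's dilemma:

| | $C$ | $D$ |
|---|---|---|
| $C$ | 3, 3 | 0, 5 |
| $D$ | 5, 0 | 1, 1 |

Each can secure 1, so the miner $G$ cannot hope for more than $6-2=4$.

A single round of offers runs into a difficulty. A player who refuses will play $D$, so to punish him the other player's contract must make $D$ a best reply to $D$. If both contracts do this, then $(D,D)$ is still an equilibrium after both have signed.

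Suppose instead that $G$ has already bought player 2 out, so that he receives a fixed sum whatever happens. She can now offer him a tiny bonus for matching player 1's action. At the same time she offers player 1 slightly more than 1, with a tiny bonus for playing $C$. If player 1 refuses, the outcome is $(D,D)$. If he signs, it is $(C,C)$. The last player to be bought therefore keeps nothing above 1.

One round earlier, $G$ can buy out whichever player expects less from waiting. This costs at most half of the surplus she stood to lose. Each additional round halves her loss again, and with eleven rounds she earns more than 3.99 in every Markov perfect equilibrium.

The halving argument works in any game. The hard part is the last player. The others must punish him if he has not signed and play efficiently if he has, in every equilibrium, although their contracts mention only actions. In Example 1 a non-signer gives himself away by never playing $C$. A general game has no such action, and a non-signer may be happy to imitate a signer.

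Our solution is to make a signer mix over *three* actions in prescribed proportions. As his mixture approaches these proportions, the others pass from punishment to efficient play through an essentially one-parameter family of strategies. An imitator would have to be indifferent among three actions somewhere in that family. That is two equations in one unknown, and generically they have no solution.

The result is Theorem 1. Suppose there are at least four players with at least three actions each, or three players with at least four each. Then in almost every game, every Markov perfect equilibrium gives $G$ the whole surplus above the minmax values, up to an error exponentially small in the number of rounds.

### 1.2 Related Literature

Our protocol repeats the offer stage of Bono and Wolpert (2014, Section 4.4). They give an upper bound on profit for two players and an example of profitable mining. Ramírez et al. (2023) study related schemes in $2\times2$ games. Spiegler (2000) shows how a third party can appropriate the surplus of a particular kind of interaction. Monderer and Tennenholtz (2004) study an outsider who steers play by promising nonnegative payments.

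Segal (1999) obtains efficiency and the harshest punishments when a principal commits to conditioning each agent's trade on the others' messages. Our miner cannot do this. With bilateral contracts, excluding unwanted equilibria can force the principal to concede rents (Segal 2003; Li 2025). Li's model has one-dimensional incentives, as do our counterexamples.

Jackson and Wilkie (2005) study side payments among the players themselves. Watson (2024) and Geffner, Oesterheld and Conitzer (2025) show that contracting in stages can support efficient equilibria. Our concern is what an outsider obtains in all equilibria of a given class.

The closest dynamic antecedent is Genicot and Ray (2006). Their principal approaches agents over time, and an agent's outside option is assumed to fall as others sign. The idea of buying players one at a time comes from that work and from Segal and Whinston (2000). Here outside options are equilibrium payoffs of an arbitrary game. The main task is to show that they can be driven down to minmax by an offer the miner actually wants to make.

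We also borrow two devices. Zero-sum games are a standard way to pin down mixed strategies (Daskalakis, Goldberg and Papadimitriou 2009; Wu et al. 2023). Our punishers' payoffs telescope in the manner of sequential expected-externality payments (Athey and Segal 2013).

### 1.3 Overview

Section 2 sets out the model. Section 3 shows what contracts can do to a single remaining player. Section 4 turns to bargaining, proves the main theorem and identifies games that resist mining. Section 5 discusses what remains open.

## 2 Notation

The players are $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has a finite action set $X_i$ with $|X_i|\ge2$, a set $\Delta_i$ of mixed strategies, and a payoff function $u_i$ on $X=\prod_iX_i$. Payoffs are monetary and commonly known, everyone is risk neutral, and functions on $X$ are extended multilinearly. "Almost every" refers to Lebesgue measure on payoffs, for fixed action sets.

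Let $W=\sum_iu_i$, let $x^*$ maximize $W$, and put $W^*=W(x^*)$. For any payoff function $g_i$, its minmax value against independent mixed strategies is
$$v_i(g_i)=\min_{\sigma_{-i}}\max_{x_i}g_i(x_i,\sigma_{-i}).$$
Write $v_i=v_i(u_i)$. The *surplus* and the *payoff range* are
$$S=W^*-\sum_iv_i,\qquad \Lambda=\sum_i(\max u_i-\min u_i).$$

A contract is a transfer $D_i:X\to\mathbb R$ from $i$ to $G$. We identify it with the net payoff $g_i=u_i-D_i$, and call it *flat* if $g_i$ is constant. The *state* is the profile $g$ of contracts in force. Initially $g=u$.

There are $T\ge1$ rounds and no discounting. In each round $G$ publicly proposes replacement contracts to any set of players. She may randomize over finitely many proposals. The players simultaneously and publicly accept or refuse, and a player who refuses keeps his current contract. After the last round the game $g$ is played, and $G$ receives $\sum_i(u_i-g_i)$.

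A *Markov equilibrium* is a subgame perfect equilibrium in which:

- proposals depend only on the round and the state;
- responses depend only on the round, the state and the current proposal;
- final play depends only on the final state.

## 3 Cornering a Player

We first ask what contracts can achieve, leaving bargaining aside.

**Definition 1.** Player $i$ can be *cornered* if for every $\varepsilon>0$ there is a profile $f$ of payoff functions such that

(a) every Nash equilibrium $\sigma$ of $f$ has $W(\sigma)\ge W^*-\varepsilon$, and

(b) every Nash equilibrium $\sigma$ of $(u_i,f_{-i})$ has $u_i(\sigma)\le v_i+\varepsilon$.

The same $f_{-i}$ must serve in both conditions.

### 3.1 Three or More Players

**Proposition 1.** *Let $|X_i|\ge3$. Suppose that, among the other players, either two have at least four actions or three have at least three. Then for almost every $u_i$, player $i$ can be cornered, whatever the other payoffs are.*

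We use three standard facts about a semialgebraic map on a semialgebraic set $A$ (Bochnak, Coste and Roy 1998):

- Its image has dimension at most $\dim A$.
- $\dim A$ is at most the dimension of the image plus the largest dimension of a fiber.
- If it maps into $\mathbb R^q$, then almost every fiber is empty or has dimension at most $\dim A-q$.

*Proof.* A *design* consists of:

- a pure profile $x^*$, a rational $\varepsilon>0$ and a rational-valued function $\bar u$ on $X$;
- for each $l\ne i$, rational fully mixed strategies $p_l\ne s_l$ with $s_l(x_l^*)\ge1-\varepsilon$;
- a rational strategy $s_i$ supported on exactly three actions, with $s_i(x_i^*)\ge1-\varepsilon$.

The profile $p_{-i}$ will be the punishment and $s$ the target. There are countably many designs. Everything constructed in Steps 1–4 depends on the design and not on $u_i$.

**Step 1: Coordinates.** Map $X_i$ onto the three vertices of a triangle in $\mathbb R^2$, sending the three actions in the support of $s_i$ to distinct vertices. Call this map $Z$, extend it linearly, and translate the triangle so that $Z(s_i)=0$. The equation $Z(\sigma_i)=0$ prescribes a positive mass for each vertex. Hence, for each $I\subseteq X_i$,
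$$\{\sigma_i:\operatorname{supp}\sigma_i=I,\ Z(\sigma_i)=0\}\ \text{ is empty or has dimension } |I|-3. \tag{1}$$

Let $d\ge3$, and write vectors in $\mathbb R^d$ as $y=(y_0,y',y'')\in\mathbb R\times\mathbb R^2\times\mathbb R^{d-3}$. For $\eta>0$ and $Z\in\mathbb R^2$ define the symmetric form
$$B_Z(y,z)=y_0z_0+\eta^{-2}\big(y_0\,Z\cdot z'+z_0\,Z\cdot y'-y'\cdot z'\big)+y''\cdot z''.$$
A vector $z$ in its kernel satisfies $z''=0$, $z'=z_0Z$ and $z_0(1+|Z|^2/\eta^2)=0$. So the form is nondegenerate. Put
$$\lambda(Z)=\frac{\eta^2}{\eta^2+|Z|^2},\qquad \varphi(Z)=\big(\lambda(Z),\ \lambda(Z)Z,\ 0\big).$$
Then
$$B_Z(y,\varphi(Z))=y_0\quad\text{for all }y,\qquad |\lambda(Z)Z|\le\eta/2. \tag{2}$$
On $\mathbb R^d\times\mathbb R^d$ define the nondegenerate skew form
$$\Omega_Z\big((y,z),(\hat y,\hat z)\big)=B_Z(y,\hat z)-B_Z(z,\hat y),$$
and let $\Phi(Z)=(\varphi(Z),\varphi(Z))$. Let $a_0,\dots,a_{d-1}$ and $b_0,\dots,b_{d-1}$ be the standard bases of the two factors, and let $e=a_0+b_0$.

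We now choose $d$, a distinguished player $j\ne i$, and a decomposition $\mathbb R^{2d}=\bigoplus_{l\ne i}V_l$.

- If there are distinct $j,k\ne i$ with $4\le|X_j|\le|X_k|$, take $d=|X_j|-1$. Let $V_j$ be the first factor and $V_k$ the second.
- Otherwise there are distinct $j,k,k'\ne i$ with $|X_j|=3$ and $|X_k|,|X_{k'}|\ge3$. Take $d=3$ and
$$V_j=\operatorname{span}(a_0-a_2,\,a_1),\quad V_k=\operatorname{span}(b_0-b_1,\,b_2),\quad V_{k'}=\operatorname{span}(a_2,\,b_1).$$

All remaining $V_l$ are zero. In both cases:

- $\Omega_Z$ vanishes on $V_l\times V_l$ for every $l$ and $Z$;
- $\dim V_l\le|X_l|-1$, with equality for $l=j$;
- the $V_l$-component $e_l$ of $e$ is nonzero whenever $V_l\ne0$;
- the coordinate $y_0$ vanishes on $V_l$ for $l\neq j$.

We can therefore choose affine surjections $w_l$ from the affine hull of $\Delta_l$ onto $V_l$ with $w_l(p_l)=0$ and $w_l(s_l)=e_l$. The map $w_j$ is a bijection. Write
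$$w(\sigma)=\sum_{l\ne i}w_l(\sigma_l)=(y(\sigma),z(\sigma)).$$
The number $y_0(\sigma)$ depends on $\sigma_j$ alone.

**Step 2: The contracts.** For $l\ne i$ let
$$P_l(\sigma)=\Omega_{Z(\sigma_i)}\big(w_l(\sigma_l),\ w(\sigma)-\Phi(Z(\sigma_i))\big).$$
This is affine in each player's strategy. Indeed, $\Omega_Z$ is affine in $Z$, the term $\Omega_Z(w_l,w_l)$ is zero, and by (2) the term $\Omega_Z(w_l,\Phi(Z))$ does not depend on $Z$.

Order the set $M=N\setminus\{i,j\}$. For $l\in M$, obtain $\sigma^{[l]}$ from $\sigma$ by replacing the strategies of $j$ and of all members of $M$ after $l$ with their strategies in $p_{-i}$. For vectors $\xi_l\in[0,\varepsilon]^{X_l}$, to be fixed in Step 4, put
$$h_l(\sigma)=-(1-y_0(\sigma))\,\bar u(\sigma^{[l]})+y_0(\sigma)\,\sigma_l(x_l^*)+\xi_l\cdot\sigma_l .$$
Since $\sigma^{[l]}$ does not involve $\sigma_j$, this too is affine in each strategy. Put $h_j=0$. For $\delta>0$, the payoff functions of the players $l\ne i$ are
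$$f_l=P_l+\delta h_l .$$
For $x_i\in\operatorname{supp}s_i$ put
$$f_i(x_i,\sigma_{-i})=-Z(x_i)\cdot y'(\sigma).$$
Give $i$'s other actions a constant payoff low enough to make them strictly dominated.

**Step 3: How the others respond.** Call $\sigma$ *settled* if each $l\in M$ maximizes $h_l(\cdot,\sigma_{-l})$ on the slice
$$\{\tau\in\Delta_l:w_l(\tau)=w_l(\sigma_l)\}.$$
This notion involves neither $\eta$ nor $\delta$. By Hoffman's (1952) bound, the distance from $\tau\in\Delta_l$ to a nonempty slice $\{w_l=b\}$ is at most a constant times $|w_l(\tau)-b|$. So slices vary continuously, and the settled profiles form a closed set. Define
$$E_\eta=\{\sigma\text{ settled}:\ w(\sigma)=\Phi(Z(\sigma_i))\}.$$

*Claim. Fix a sufficiently small $\eta$. As $\delta\to0$, every limit of profiles at which all $l\ne i$ best reply under $f_l$ lies in $E_\eta$.*

Such profiles are settled, because $P_l$ depends on $\sigma_l$ only through $w_l(\sigma_l)$. So a limit $\sigma$ is settled, and at $\sigma$ each $l\ne i$ best replies under $P_l$. Abbreviate $\Omega=\Omega_{Z(\sigma_i)}$, $\Phi=\Phi(Z(\sigma_i))$ and $\lambda=\lambda(Z(\sigma_i))$.

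By (2), the $V_l$-component $\Phi_l$ of $\Phi$ is within $O(\eta)$ of
$$\lambda e_l=w_l\big((1-\lambda)p_l+\lambda s_l\big).$$
The segment from $p_l$ to $s_l$ is compact and consists of fully mixed strategies. So for small $\eta$, uniformly in $\sigma_i$, the point $\Phi_l$ is interior to $w_l(\Delta_l)$ in $V_l$.

Player $l$ can thus move $w_l$ to $\Phi_l+\zeta_l$ for any small $\zeta_l\in V_l$. Since $\Omega$ vanishes on $V_l\times V_l$, his gain under $P_l$ is $\Omega(\Phi_l+\zeta_l-w_l,\ w-\Phi)$, and this must be nonpositive. Summing over $l$ and using skewness gives
$$\Omega(\zeta,\ w-\Phi)\le0\quad\text{for all small }\zeta\in\mathbb R^{2d}.$$
Nondegeneracy forces $w=\Phi$, which proves the claim.

By (2) again, as $\eta\to0$ every limit of points of $E_\eta$ lies in
$$E_0=\{\sigma\text{ settled}:\ w(\sigma)=\lambda e\text{ and }\lambda Z(\sigma_i)=0\text{ for some }\lambda\in[0,1]\}.$$

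**Step 4: A non-signer cannot imitate.** For $I\subseteq X_i$ let
$$F_I(\xi)=\{\sigma\in E_0:\ Z(\sigma_i)=0,\ \operatorname{supp}\sigma_i=I\}.$$
Put $q=\sum_{l\in M}|X_l|$, the dimension of $\xi$. We bound the dimension of the semialgebraic set of pairs $(\sigma,\xi)$ with $\sigma\in F_I(\xi)$, assuming it is nonempty.

By (1), the pair $(\sigma_i,\lambda)$ ranges over a set of dimension at most $|I|-2$. Fix this pair. It determines $\sigma_j$ and the polytopes
$$Q_l=\{\tau\in\Delta_l:w_l(\tau)=\lambda e_l\},\qquad l\in M.$$
Let $c_l\in\mathbb R^{X_l}$ have entries $h_l(x_l,\sigma_{-l})$. Then $\sigma_l$ maximizes $c_l\cdot\tau$ over $\tau\in Q_l$. The pairs $(\sigma_l,c_l)$ with this property form a finite union of products of a face of $Q_l$ with its normal cone. Each such product has dimension $|X_l|$. Moreover, $\sigma$ and $(c_l)_{l\in M}$ determine $\xi$ polynomially.

The set of pairs $(\sigma,\xi)$ therefore has dimension at most $|I|-2+q$. So we can fix $\xi$ such that every $F_I=F_I(\xi)$ is empty or has dimension at most $|I|-2$.

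Now consider pairs $(\sigma,u_i)$ with $\sigma\in F_I$ and with $u_i(x_i,\sigma_{-i})$ constant over $x_i\in I$. For each $\sigma$ this imposes $|I|-1$ independent linear equations on $u_i\in\mathbb R^X$. These pairs form a set of dimension at most
$$(|I|-2)+|X|-(|I|-1)=|X|-1 .$$
Its projection to $\mathbb R^X$ is null. Discard these null sets for all $I$ and all designs. For every remaining $u_i$ and every design,
$$\text{if }\sigma\in E_0\text{ and }\sigma_i\text{ is a best reply under }u_i,\text{ then }Z(\sigma_i)\ne0,\text{ and hence }\lambda=0. \tag{3}$$

**Step 5: Condition (b).** Take a remaining $u_i$ and a small rational $\varepsilon$. Choose a design in which $x^*$ maximizes $W$, $|\bar u-u_i|\le\varepsilon$, and $\max_{x_i}u_i(x_i,p_{-i})\le v_i+\varepsilon$.

Let $\sigma$ be as in (3). Then $w_l(\sigma_l)=0$ for all $l\neq i$. So $\sigma_j=p_j$, and $p_l$ lies in the slice of each $l\in M$. Since $\sigma$ is settled and $y_0(\sigma)=0$,
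$$\bar u(\sigma^{[l]})\le\bar u\big(p_l,\sigma^{[l]}_{-l}\big)+\varepsilon\qquad(l\in M).$$
These inequalities telescope to $\bar u(\sigma)\le\bar u(\sigma_i,p_{-i})+(n-2)\varepsilon$. Hence $u_i(\sigma)\le v_i+(n+1)\varepsilon$.

The closed set
$$R=\{\sigma:\ \sigma_i\text{ is a best reply under }u_i,\ \ u_i(\sigma)\ge v_i+(n+2)\varepsilon\}$$
is therefore disjoint from $E_0$. By compactness we can fix $\eta$ small enough that the Claim applies and $R$ is disjoint from $E_\eta$. By the Claim, for all small $\delta$ no Nash equilibrium of $(u_i,f_{-i})$ lies in $R$.

**Step 6: Condition (a).** Keep $\eta$ fixed, and let $\sigma$ be a limit of Nash equilibria of $f$ as $\delta\to0$. Then $\sigma\in E_\eta$, and $\sigma_i$ is a best reply under $f_i$. So $\sigma_i$ is supported within $\operatorname{supp}s_i$ and earns
$$-Z(\sigma_i)\cdot y'(\sigma)=-\lambda(Z(\sigma_i))\,|Z(\sigma_i)|^2 .$$
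The strategy $s_i$ earns zero. Hence $Z(\sigma_i)=0$, which gives $\sigma_i=s_i$ and $w(\sigma)=e$.

It follows that $\sigma_j=s_j$, that $y_0(\sigma)=1$, and that $s_l$ lies in the slice of each $l\in M$. Since $\sigma$ is settled, $\sigma_l(x_l^*)\ge1-2\varepsilon$ for $l\in M$.

For small $\delta$, then, every player puts probability at least $1-3\varepsilon$ on his action in $x^*$ in every Nash equilibrium of $f$. Total payoff there is at least $W^*-3n\varepsilon\Lambda$. As $\varepsilon$ was arbitrary, $i$ can be cornered. ∎

The proposition needs no dominated actions and no unused ones. The punishment may be fully mixed.

### 3.2 Two Players

With two players there is a single punisher, and a different construction is needed.

**Proposition 2.** *Let $n=2$. Suppose that $x_2^*$ is the unique minimizer of $u_1(\sigma_1,\cdot)$ for some $\sigma_1$. Then player 1 can be cornered. In an $m\times m$ game with independent payoffs uniform on $[0,1]$, both players can be cornered with probability $1-e^{-\Omega(m)}$.*

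*Proof.* By continuity we may take $\sigma_1$ fully mixed. Choose a generic matrix $C$ within $\varepsilon$ of $-u_1$, under which $x_2^*$ is still player 2's unique best reply to $\sigma_1$. By genericity, all square submatrices of $C$ are nonsingular, and no strategy of player 1 has more pure best replies than the size of its support.

The strategies to which $x_2^*$ is a best reply form a polytope containing $\sigma_1$. It therefore has a vertex $\alpha$ with $\alpha(x_1^*)>0$. Let $I$ be the support of $\alpha$, and let $J\ni x_2^*$ be its set of pure best replies. Being a vertex, $\alpha$ is the only strategy on $I$ against which all of $J$ tie. Thus $|J|\ge|I|$, and so $|J|=|I|$.

Let $f_2$ be $C$ with row $x_1^*$ multiplied by a small positive number. This only reweights player 1's strategies: player 2's best replies under $f_2$ to a strategy are his best replies under $C$ to a reweighted strategy with the same support. In an equilibrium of $(u_1,f_2)$, player 1 is indifferent on that support. So he earns what the reweighted strategy earns against a best reply under $C$, which is at most $v_1+2\varepsilon$. This gives (b).

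The strategy $\alpha'$ corresponding to $\alpha$ has $\alpha'(x_1^*)\ge1-\varepsilon$ if the multiplier is small. Choose $\beta$ with support $J$ and $\beta(x_2^*)\ge1-\varepsilon$. Set
$$f_1(x_1,x_2)=f_2(x_1,\beta)-f_2(x_1,x_2)\qquad(x_1\in I),$$
and make the rows outside $I$ strictly dominated.

On the rows $I$, the game $f$ has the same best replies as the zero-sum game $(f_1,-f_1)$. That game has the equilibrium $(\alpha',\beta)$ and value zero. Equilibria of a zero-sum game are interchangeable. So in any equilibrium $(\tau_1,\tau_2)$, all of $J$ tie against $\tau_1$, which gives $\tau_1=\alpha'$. Also, $\tau_2$ is supported in $J$ and satisfies $f_2(x_1,\tau_2)=f_2(x_1,\beta)$ for all $x_1\in I$. Nonsingularity gives $\tau_2=\beta$. The equilibrium is unique and close to $x^*$, which gives (a).

In the random game, fix a column and mix uniformly over the rows in which $u_1$ is below $1/3$ in that column. By Hoeffding's inequality, except with probability $e^{-\Omega(m)}$, there are at least $m/4$ such rows and every other column averages more than $1/3$ on them. Take a union bound over all columns and both players. ∎

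## 4 Bargaining without Commitment

### 4.1 The Ceiling

**Proposition 3.** *In any subgame perfect equilibrium, starting from state $g$, each player $i$ gets at least $v_i(g_i)$, and $G$ gets at most $W^*-\sum_iv_i(g_i)$. For every game and every $T$, some Markov equilibrium gives $G$ exactly $S$.*

*Proof.* A player can refuse everything and then best reply. The payoffs of $G$ and the players sum to at most $W^*$. This proves the bounds.

For existence, select a Nash equilibrium $\nu(g)$ of each game $g$ as follows:

- If all contracts are flat, select $x^*$.
- If exactly one is not flat, let the flat players minmax its holder while he best replies.
- Otherwise select arbitrarily.

In the last round $G$ offers each $i$ the flat contract $v_i(g_i)$, and all accept. A lone refuser would get the same amount. After any other proposal, select any equilibrium of the finite acceptance game. The prescribed proposal attains the bound, so it is optimal.

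In earlier rounds $G$ offers nothing, and $i$ would accept $g_i'$ exactly when $v_i(g_i')\ge v_i(g_i)$. By backward induction, continuation payoffs are $v_i(g_i)$ for the players and $W^*-\sum_iv_i(g_i)$ for $G$. So these choices are optimal. ∎

This equilibrium works only because indifferent players do whatever suits the miner. We want to know what she gets when they need not.

### 4.2 G Makes Repeated Offers

**Proposition 4.** *If every player can be cornered, then in every Markov equilibrium $G$ earns at least*
$$S-\binom n2\,2^{\,n-1-T}\Lambda .$$

*Proof.* Consider a continuation equilibrium from state $g$. Player $i$'s *rent* is his payoff minus $v_i(g_i)$. The *shortfall* is $W^*-\sum_iv_i(g_i)$ minus $G$'s payoff. Rents are nonnegative, and their sum is at most the shortfall.

A *holdout* is a player whose contract is not flat. A state is *simple* if every holdout $i$ has $g_i=u_i$. Let $L(t,k)$ be the supremum of the shortfall over Markov equilibria, at simple states with at most $k$ holdouts and $t$ rounds left.

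With no rounds left and holdout set $H$, the shortfall is
$$W^*-\sum_{l\notin H}u_l(\sigma)-\sum_{i\in H}v_i\le\Lambda .$$
Since $G$ can let a round pass, $L(t,k)\le L(t-1,k)\le\Lambda$.

*One holdout.* Suppose that one round is left and that nobody other than $i$ is a holdout. Take $f$ from Definition 1, normalized to have values in $[0,1]$. Let $G$ offer each player $l$ the contract
$$v_l(g_l)+2\varepsilon+\varepsilon f_l .$$
Flat players strictly prefer to accept, whatever the others do. If $i$ is a holdout, he then gets at most $v_i+\varepsilon$ by refusing, so he accepts too. By (a), this offer yields a shortfall of at most $(3n+1)\varepsilon$. In equilibrium $G$ does at least as well, for every $\varepsilon$. Hence $L(t,1)=0$ for all $t\ge1$.

*Several holdouts.* Suppose there are exactly $k\ge2$ holdouts and $t\ge2$ rounds left. Let $r_i$ be the rents in the continuation from the same state with $t-1$ rounds left. Some holdout $i$ has $r_i\le L(t-1,k)/k$.

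Let $G$ offer him alone the flat contract $v_i+r_i+\varepsilon$. By the Markov property he gets $v_i+r_i$ if he refuses, so he accepts. The new state is simple and has $k-1$ holdouts. Letting $\varepsilon\to0$ gives
$$L(t,k)\le\frac{L(t-1,k)}{k}+L(t-1,k-1). \tag{4}$$
States with fewer than $k$ holdouts also satisfy this bound, since $G$ can wait.

We show by induction on $t\ge1$ that $L(t,k)\le\binom k2 2^{k-1-t}\Lambda$. The cases $k=1$ and $t=1$ follow from the bounds above. Otherwise (4) gives
$$L(t,k)\le\Big[(k-1)+\binom{k-1}2\Big]2^{k-1-t}\Lambda=\binom k2\,2^{k-1-t}\Lambda .$$
The initial state is simple, so the result follows. ∎

Propositions 1–4 together give the main result.

**Theorem 1.** *Suppose that $n\ge4$ and every player has at least three actions, or that $n=3$ and every player has at least four. For almost every game and every $T\ge1$, Markov equilibria exist, and in each of them the miner's expected profit $\pi$ satisfies*
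$$S-\binom n2\,2^{\,n-1-T}\Lambda\ \le\ \pi\ \le\ S .$$
*The same holds with probability $1-e^{-\Omega(m)}$ in a two-player $m\times m$ game with independent uniform payoffs.*

The gap $S-\pi$ equals the efficiency loss plus the players' rents. So after $n+O(\log(n/\varepsilon))$ rounds, play is within $\varepsilon\Lambda$ of efficient and every player is within $\varepsilon\Lambda$ of his minmax value. The offers used in the proof give each signer a payoff that varies arbitrarily little across outcomes, so they ask no player to take large risks.

### 4.3 G Accepts One Applicant

The Markov property was used only to ensure that refusing an offer does not improve the refuser's prospects. One additional kind of offer makes it unnecessary.

In a *tender*, $G$ names a flat contract for each of several players. They simultaneously decide whether to apply. One applicant, drawn uniformly at random, receives his contract.

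**Proposition 5.** *Suppose that in any round $G$ may hold a tender in place of an ordinary proposal. If every player can be cornered, then in every subgame perfect equilibrium she earns at least $S-C_nT^{\,n-2}(2/3)^T\Lambda$, where $C_n$ depends only on $n$.*

*Proof.* Proposition 3 still holds, since after a tender we may select any equilibrium of the application game. Define $L(t,k)$ over all subgame perfect equilibria and all histories. The arguments for $L(t,k)\le L(t-1,k)\le\Lambda$ and for $L(t,1)=0$ are unchanged.

Take a simple state with exactly $k\ge2$ holdouts and $t\ge2$ rounds left. Put $L'=L(t-1,k)$ and $L''=L(t-1,k-1)$. If $L'=0$, then $G$ can wait. Otherwise let her tender $v_i+\tfrac23L'$ to each holdout $i$.

Some holdout $i$ has rent at most $L'/2$ in the continuation after nobody applies. Let $\mu$ be the probability that no other holdout applies. Applying gives $i$ a rent of at least $\tfrac23\mu L'$. Abstaining gives him at most $\tfrac12\mu L'+L''$. So either he applies for sure or $\mu L'\le6L''$.

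The event that nobody applies thus contributes at most $6L''$ to the expected shortfall. If somebody applies, the shortfall is at most $\tfrac23L'+L''$. Hence
$$L(t,k)\le\tfrac23L(t-1,k)+7L(t-1,k-1),$$
where states with fewer holdouts are again covered by waiting. Induction on $k\ge2$ gives $L(t,k)\le C_kt^{k-2}(2/3)^t\Lambda$. ∎

### 4.4 Games That Resist

The restrictions in Theorem 1 cannot simply be removed.

**Proposition 6.** *Fix action sets such that $n=2$ or some player has exactly two actions. There are $\gamma>0$ and a nonempty open set of games in which, for every $T$, some Markov equilibrium gives $G$ exactly $S-\gamma$.*

*Proof.* Label the players so that $X_1=\{1,\dots,m\}$ with $m=2$ or $n=2$. Fix an action $x^\circ$ of player 2, and put $\theta(\sigma)=1-\sigma_2(x^\circ)$. Consider games whose payoffs are within $\rho$ of
$$u_1(r,\sigma_{-1})=r\theta-\frac{r(r-1)}{2m},\qquad u_l=0\quad(l\ne1).$$
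Let $\gamma=1/(4m)$. For small $\rho$ these games have three properties:

- The differences $d_r=u_1(r+1,\sigma_{-1})-u_1(r,\sigma_{-1})$ lie within $2\rho$ of $\theta-r/m$ and decrease strictly in $r$.
- If $\theta\ge1/(2m)$, a best reply earns player 1 at least $v_1+\gamma$.
- If $\theta\le2/3$, then $W\le W^*-\gamma$.

Call $g_{-1}$ *lenient* if $(u_1,g_{-1})$ has a Nash equilibrium with $\theta\ge1/(2m)$, and *harsh* otherwise. A profile of flat contracts is lenient.

*Claim. Let $g_{-1}$ be harsh. For every $g_1$, the game $g$ has an equilibrium with $\theta\le2/3$. If only one contract in $g_{-1}$ is not flat, then all its equilibria have $\theta\le2/3$.*

*The case $m=2$.* Let $E$ be the compact set of profiles at which all $l\ne1$ best reply. Harshness implies that $d_1\ne0$ on $E$, and that $d_1<0$ at points of $E$ where player 1 plays action 2 for sure.

Let $d'$ be the advantage of action 2 under $g_1$. Put $\psi=d'+K\max(d_1,0)$, with $K$ so large that $\psi>0$ at all points of $E$ with $d_1>0$. Let player 1 choose action 2 when $\psi>0$, action 1 when $\psi<0$, and anything when $\psi=0$. Let the others best reply. Kakutani's theorem gives a fixed point, which lies in $E$.

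If $d_1>0$ at this point, then player 1 plays action 2 for sure, a contradiction. So $d_1<0$ and $\psi=d'$. The point is therefore an equilibrium of $g$ with $\theta\le2/3$.

Now suppose only one contract in $g_{-1}$ is not flat. Fix any strategies for the flat players other than 1. As $\sigma_1$ varies, the best-reply graph of the remaining player is a connected subset of $E$. On it $d_1$ never vanishes and is somewhere negative, so it is negative throughout. Hence $\theta\le2/3$ on all of $E$.

*The case $n=2$.* It suffices to show that $x^\circ$ is strictly dominant under $g_2$. Suppose instead that some $x\ne x^\circ$ is a best reply to a pure action $r$. We derive an equilibrium of $(u_1,g_2)$ with $\theta\ge1/(2m)$.

Let $r=1$. If $x^\circ$ is also a best reply to action 1, mix $x$ and $x^\circ$ so that $\theta=1/(2m)$. Action 1 is a best reply to this mixture. If $x^\circ$ is not a best reply to action 1, then no equilibrium has $\theta<1/(2m)$, since that would force action 1 and hence $\theta=1$.

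Let $r\ge2$. Take an equilibrium $\sigma$ of $(u_1,g_2)$ with player 1 restricted to $\{r,\dots,m\}$. If it is an equilibrium without the restriction, then $d_1\ge0$ and we are done. Otherwise $d_{r-1}<0$ and $\sigma_1=r$. Both $\sigma_2$ and $x$ are then best replies to $r$, and $d_{r-1}>0$ against $x$. Some mixture of them has $d_{r-1}=0$, and together with $r$ it forms the required equilibrium. This proves the claim.

Now amend the selection $\nu$ of Proposition 3:

- If $g_1=u_1$ and the others are all flat, let them choose strategies against which player 1's best reply earns exactly $v_1+\gamma$. This is possible by continuity.
- If $g_1=u_1$ and $g_{-1}$ is any other lenient profile, select an equilibrium with $\theta\ge1/(2m)$.
- If $g_{-1}$ is harsh, select an equilibrium with $\theta\le2/3$. By the second part of the claim, the rule for games with a single non-flat contract already does so, and we keep that rule.

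For every $g$ we then have
$$W(\nu(g))-u_1(\nu(u_1,g_{-1}))\le W^*-v_1-\gamma. \tag{5}$$

Consider the last round at a state with $g_1=u_1$, after any proposal. Let $\hat g$ be the resulting random state. Player 1 gets at least the expectation of $u_1(\nu(u_1,\hat g_{-1}))$, and each other player $l$ gets at least $v_l(g_l)$. By (5), $G$ gets at most $W^*-\gamma-\sum_lv_l(g_l)$. She attains this with flat offers of $v_1+\gamma$ to player 1 and $v_l(g_l)$ to the others, which all accept.

The rest of the construction in Proposition 3 goes through with the value $v_1(u_1)$ replaced by $v_1+\gamma$ and all other values $v_l(g_l)$ unchanged. ∎

For $n\ne3$ this completes the classification. The miner's worst Markov equilibrium profit tends to $S$ in almost every game if and only if $n\ge4$ and every player has at least three actions.

## 5 Discussion

The surplus $S$ is positive unless every Nash equilibrium is efficient and leaves every player at his minmax value. Under the size conditions of Theorem 1, almost every game gives up this surplus to a miner with enough rounds, in every Markov equilibrium. For those games, neither the payoff structure nor the miner's inability to commit can explain why mining firms are absent.

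Other explanations remain. Our miner knows the payoffs, has no competitor, and signs public and enforceable contracts. The contracts of Proposition 1 also rely on players responding to very small incentives with very precise mixtures. We have not shown that a profit close to $S$ survives a fixed amount of noise.

Two questions within the model are left open. The first is the case of exactly three players when the smallest action set has exactly three elements. The second is whether Theorem 1 holds for all subgame perfect equilibria without tenders.
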